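# Adaptive cubic overestimation with no lower bound on the weight: sharp rates for objectives with Lipschitz third derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The complexity theory of the Adaptive Cubic Overestimation (ACO) algorithm of Cartis, Gould and Toint keeps the regularization weight bounded away from zero, although their implementation lets it fall to machine precision. We ask how far the acceptance test allows the weight to fall, and what is gained. Suppose that the objective is bounded below and has an $M$-Lipschitz third derivative, that exact Hessians are used, and that the weight shrinks geometrically on very successful iterations. We show that the role of the Hessian's Lipschitz constant, which may be infinite, is then played by $M^{3/4}\Delta^{1/4}$, where $\Delta$ is the current optimality gap.

It follows that ACO reaches a gap $\epsilon$ in $O(\epsilon^{-3/8})$ iterations on star-convex functions with a bounded initial level set, and in $O(\epsilon^{-1/3})$ on convex ones, against the classical $O(\epsilon^{-1/2})$. Under a Łojasiewicz inequality of exponent $\theta\in(3/4,1]$ on that level set, it takes $O(\epsilon^{-(12\theta-9)/8})$ iterations. With no such structure, it comes within $O(\sqrt\epsilon)$ of an $\epsilon$-critical point in $O(M^{3/8}\Delta_0^{9/8}\epsilon^{-3/2})$ iterations, plus a logarithmic start-up cost. The three nonconvex bounds are sharp. All the upper bounds extend to truncated Lanczos steps, with a larger $M$, if the Hessians are bounded.

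## 1 Introduction

Cubic regularization methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$, by means of the model

$$m_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks+\tfrac13\sigma_k\|s\|^3,\tag{1.1}$$

where $g_k=g(x_k)$, $H_k=H(x_k)$ and the norm is Euclidean. Nesterov and Polyak [16] tied the weight $\sigma_k$ to the Lipschitz constant of $H$. They showed that $O(\epsilon^{-3/2})$ iterations produce a gradient of norm at most $\epsilon$, and that $O(\epsilon^{-1/2})$ iterations reduce the optimality gap of a star-convex function to $\epsilon$. The ACO algorithm of Cartis, Gould and Toint [4], now usually called ARC, adjusts the weight instead by comparing achieved and predicted decrease.

The $O(\epsilon^{-3/2})$ bound in [4] assumes that $\sigma_k\ge\sigma_{\min}>0$. Yet [4, §4.2] suggests letting $\sigma_k$ tend to zero, and the code of [4, §8] follows this advice. A rule can only propose a small weight, however, since rejected steps push it back up. How small a weight will the acceptance test tolerate? And does a falling weight allow ACO to profit from smoothness beyond a Lipschitz Hessian? The second question is touched on in [4, §6.2], where faster variants are described for Hessians with Hölder exponent above one, a condition that only quadratics satisfy.

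We answer both questions for functions that are bounded below by $f_{\rm low}$ and have an $M$-Lipschitz third derivative. This class contains every quartic polynomial that is bounded below. As $(x_1x_2-1)^2$ shows, the Hessian need not be Lipschitz continuous even on a level set. Let $\Delta_k=f(x_k)-f_{\rm low}$. Our starting point is that iteration $k$ is very successful whenever $\sigma_k$ exceeds a fixed multiple of

$$M^{3/4}\Delta_k^{1/4}\tag{1.2}$$

(Theorem 3.2). The lower bound on $f$, which usually serves only to sum the decreases, thus limits the weight. The algorithm needs to know neither $M$ nor $f_{\rm low}$.

The table gives the resulting orders of the number of iterations needed to reach $\Delta_k\le\epsilon$. Its first two rows assume a bounded initial level set.

| Objective | Cubic regularization, Lipschitz Hessian | ACO with no $\sigma_{\min}$, Lipschitz third derivative |
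|---|---|---|
| convex | $\epsilon^{-1/2}$ [6, 16] | $\epsilon^{-1/3}$ |
| star-convex | $\epsilon^{-1/2}$ [16] | $\epsilon^{-3/8}$, sharp |
| Łojasiewicz exponent $\theta\in(3/4,1]$ | $\epsilon^{-(12\theta-8)/8}$ [16, 18] | $\epsilon^{-(12\theta-9)/8}$, sharp |
| Łojasiewicz exponent $3/4$ | $\epsilon^{-1/8}$ [18] | $\log(1/\epsilon)$ |

For general objectives in our class, we obtain a sharp bound of order $M^{3/8}\Delta_0^{9/8}\epsilon^{-3/2}$ for coming close to an $\epsilon$-critical point.

The lower bounds rest on a polynomial in three variables on which ACO spirals slowly downhill without ever changing its weight. Unlike the interpolated slow examples of [5], it has bounded fourth derivatives. One consequence is that star-convex functions are strictly harder for ACO than convex ones, a difference that the analysis of [16] does not reveal.

That convexity limits the third derivative was observed by Nesterov [14], who used it to accelerate second-order methods [15]. Doikov, Mishchenko and Nesterov [9] obtained the convex rate $\epsilon^{-1/3}$ for Newton's method regularized by a power of the gradient norm, and our convex result is its counterpart for ACO. We replace convexity by boundedness from below. Derivative estimates of this kind for nonnegative functions go back at least to Fefferman and Phong [10]. Cancelling a cubic term by looking on both sides of a point is a device used in [3], and Lemma 3.1 is a local form of the weak self-concordance assumed in [11].

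Methods designed for third-order smoothness can be faster than ACO. They find $\epsilon$-critical points in $O(\epsilon^{-4/3})$ iterations using third derivatives [2], and He and Zhang [13] match this up to logarithms using only Hessians. Fast local convergence at degenerate minimizers is known for a long-step gradient method under quartic growth [8], and for adaptive tensor methods without $\sigma_{\min}$ under local uniform convexity [17]. Our subject is the worst-case behaviour of ACO itself.

Section 2 states the algorithm and the conditions on its steps. Section 3 derives (1.2) and shows that a small predicted decrease signals a nearby point with a small gradient. The iteration bounds are proved in §4 and the lower bounds in §5. Conclusions follow in §6.

## 2 Cubic overestimation with a vanishing weight

### 2.1 The method

Throughout §2–§4 we assume the following.

**AF.1** $f\in C^3(\mathbb R^n)$ and $\|\nabla^3f(x)-\nabla^3f(y)\|\le M\|x-y\|$ for all $x,y$, where $M>0$.

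**AF.2** $f(x)\ge f_{\rm low}$ for all $x$.

Derivatives are measured in the operator norm of multilinear forms. We study the following instance of [4, Algorithm 2.1].

> **Algorithm 2.1: ACO with no lower bound on the weight.**
>
> Choose $x_0$, $\sigma_0>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_3\le\gamma_4<1<\gamma_1\le\gamma_2$. For $k=0,1,\dots$, as long as $g_k\ne0$:
>
> 1. Let $s_k$ be a global minimizer of $m_k$ over a subspace $\mathcal L_k$ containing $g_k$.
> 2. Put $\delta_k=f(x_k)-m_k(s_k)$ and $\rho_k=(f(x_k)-f(x_k+s_k))/\delta_k$.
> 3. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
> 4. Choose
> $$\sigma_{k+1}\in\begin{cases}[\gamma_3\sigma_k,\gamma_4\sigma_k]&\text{if }\rho_k>\eta_2,\\ \{\sigma_k\}&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$

An iteration is *successful* if $\rho_k\ge\eta_1$, and *very successful* if moreover $\rho_k>\eta_2$. The letters $c$ and $C$ denote positive constants that depend only on the $\eta_i$ and $\gamma_i$, and may change from line to line.

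### 2.2 Conditions on the step

The steps may be exact or truncated. We assume throughout §2–§4 that one of the following holds.

**AS.1** $\mathcal L_k=\mathbb R^n$ for all $k$.

**AS.2** Each $\mathcal L_k$ is a Krylov subspace ${\rm span}\{g_k,H_kg_k,\dots,H_k^{j-1}g_k\}$, we have $\|H_k\|\le\kappa_H$, and

$$\|\nabla m_k(s_k)\|\le\kappa_T\max(\|g_k\|^{1/2},\|s_k\|)\,\|g_k\|\tag{2.1}$$

for some constant $\kappa_T>0$. In this case $M$ is enlarged, if necessary, so that $M\ge\max(\kappa_T^4\kappa_H^3,\kappa_T^2\kappa_H)$.

All three inner stopping rules tested in [4, §8] imply (2.1).

We recall from [4, Theorem 3.1] that $s$ is a global minimizer of the model with weight $\sigma$ if and only if $(H_k+\lambda I)s=-g_k$ and $H_k+\lambda I\succeq0$, where $\lambda=\sigma\|s\|$. It is unique if $H_k+\lambda I\succ0$. Applied in a subspace, this shows that a subspace minimizer $s$ and its predicted decrease $\delta$ satisfy [4, Lemmas 3.2 and 3.3]

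$$-g_k^Ts=s^TH_ks+\sigma\|s\|^3\ge0,\qquad \delta=-\tfrac12g_k^Ts+\tfrac16\sigma\|s\|^3.\tag{2.2}$$

In particular, $s^TH_ks\le2\delta$ and $\sigma\|s\|^3\le6\delta$.

Since $\sigma_k$ may be tiny, we shall compare $s_k$ with the step that a larger weight would have given.

**Lemma 2.1.** Let $\sigma\ge\sigma_k$, and let $s$ minimize the model at $x_k$ with weight $\sigma$ over $\mathcal L_k$. Let $\delta$ be its predicted decrease, and put $r=g_k+H_ks+\sigma\|s\|s$. Then $\delta\le\delta_k$ and

$$\|r\|\le\max\big(\sigma\|s\|^2,\ 3M^{1/4}\delta^{3/4},\ 2(M\delta)^{1/2}\|s\|\big).\tag{2.3}$$

**Proof.** The model increases with the weight, so $\delta\le\delta_k$. Under AS.1 we have $r=0$.

Under AS.2, let the columns of $V$ be the Lanczos basis of $\mathcal L_k$, so that $T=V^TH_kV$ is an unreduced tridiagonal matrix of order $j$. Then $s=Vu$, where $(T+\lambda I)u=-\|g_k\|e_1$ and $\lambda=\sigma\|u\|$. No eigenvector of $T$ is orthogonal to $e_1$, and hence $T+\lambda I\succ0$. Since $\|u\|$ decreases with $\lambda$, the multiplier $\lambda$ increases with $\sigma$.

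We have $r=(I-VV^T)H_ks$, whose norm is a fixed multiple of $|e_j^Tu|$ by the Lanczos recurrence (see [12]). By Cramer's rule, $\|r\|$ is therefore a fixed multiple of $1/\det(T+\lambda I)$. If $\vartheta_i$ are the eigenvalues of $T$, there are numbers $\xi_i$ independent of $\lambda$ for which

$$\|u\|^2\det(T+\lambda I)^2=\sum_i\xi_i^2\prod_{l\ne i}(\vartheta_l+\lambda)^2 .$$

Thus neither $\|r\|$ nor $\|r\|/\|s\|$ increases with $\sigma$, and (2.1) holds with $r$ and $s$ in place of $\nabla m_k(s_k)$ and $s_k$.

If $\lambda\ge\kappa_H$, then $\|r\|\le\kappa_H\|s\|\le\sigma\|s\|^2$. Otherwise (2.2) gives

$$\|g_k\|^2=u^T(T+\lambda I)^2u\le2\kappa_H(-g_k^Ts)\le4\kappa_H\delta .$$

Substituting this in (2.1) and using the lower bound on $M$ yields (2.3). □

## 3 Local overestimation

### 3.1 Weights that the acceptance test tolerates

For $D>0$, define

$$R(D)=(D/M)^{1/4},\qquad L(D)=D/R(D)^3=M^{3/4}D^{1/4}.$$

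We call $D$ a *tilted depth* at $x$ if, for some vector $d$,

$$f(x+v)\ge f(x)+d^Tv-D\quad\text{whenever }\|v\|\le R(D),\tag{3.1}$$

and a *depth* if this holds with $d=0$. Every $D\ge\Delta_k$ is a depth at $x_k$. If $f$ is convex, every $D>0$ is a tilted depth at every point.

To work in *scaled variables* at $(x,D)$ is to replace $f$ by $v\mapsto(f(x+R(D)v)-f(x))/D$. This divides lengths by $R(D)$, decreases by $D$, gradients by $D/R(D)$ and weights by $L(D)$. It leaves $\rho_k$ unchanged, and preserves the form of (2.2) and (2.3). Afterwards $x=0$, $f(0)=0$ and $M=D=1$. We then write $g$ and $H$ for the derivatives at the origin, and put

$$A=H+5I,\qquad\|v\|_A=(v^TAv)^{1/2}.$$

**Lemma 3.1.** Let $D$ be a tilted depth at $x$. In scaled variables, $A\succeq I$, and for $\|v\|\le1$,

$$|f(v)-g^Tv-\tfrac12v^THv|\le\|v\|\,\|v\|_A^2,\tag{3.2}$$

$$|\nabla^3f(v)[w_1,w_2,w_3]|\le7\|w_1\|_A\|w_2\|_A\|w_3\|_A\quad\text{for all }w_1,w_2,w_3.\tag{3.3}$$

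Moreover, if $s$ and $\delta$ satisfy (2.2) with $\sigma\ge15$ and $\|s\|\le1$, then

$$f(s)\le-(1-2\|s\|)\delta.\tag{3.4}$$

**Proof.** For a unit vector $e$, put $a_2=e^THe$ and $a_3=\frac16\nabla^3f(0)[e]^3$. By AF.1,

$$|f(te)-t\,g^Te-\tfrac12a_2t^2-a_3t^3|\le t^4/24.\tag{3.5}$$

Condition (3.1) gives $f(e)+f(-e)\ge-2$ and $f(e)+2f(-e/2)\ge-3$. The linear terms cancel in both sums, so (3.5) yields

$$a_2+\tfrac1{12}\ge-2,\qquad\tfrac34(a_2+a_3)+\tfrac3{64}\ge-3 .$$

The first inequality shows that $A\succeq I$. The second, applied to $\pm e$, gives $|a_3|\le a_2+\frac{65}{16}$. Hence $|a_3|+\frac1{24}\le e^TAe$, and (3.2) follows from (3.5).

It also follows that $|\nabla^3f(0)[w]^3|\le6\|w\|_A^3$ for all $w$. The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [1]. So (3.3) holds at $v=0$ with constant 6, and AF.1 adds at most 1 when $\|v\|\le1$.

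Finally, (3.2) gives

$$f(s)\le-\delta-\tfrac13\sigma\|s\|^3+\|s\|\,(s^THs+5\|s\|^2),$$

which implies (3.4) because $\sigma\ge15$ and $s^THs\le2\delta$. □

The third derivative may thus be large, but only along directions in which the model has large positive curvature. To apply (3.4), it remains to show that the step is short.

**Theorem 3.2.** Let $\kappa_\sigma=54/(1-\eta_2)^3$. If $D$ is a depth at $x_k$ and $\sigma_k\ge\kappa_\sigma L(D)$, then iteration $k$ is very successful. In particular, this is so whenever $\sigma_k\ge\kappa_\sigma M^{3/4}\Delta_k^{1/4}$.

**Proof.** We use scaled variables and drop the index $k$. Put $\zeta=(1-\eta_2)/3$, so that $\sigma\ge2/\zeta^3>15$. If $\|s\|\le\zeta$, then (3.4) gives $\rho\ge1-2\zeta>\eta_2$, as required.

Suppose that $\|s\|>\zeta$, and put $e=s/\|s\|$, $a_2=e^THe$ and $\lambda=\sigma\|s\|$. By (2.2), $a_2+\lambda\ge0$ and

$$g^Te=-\|s\|(a_2+\lambda)\le-\zeta(a_2+\lambda).$$

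The cubic terms of (3.5) cancel in $27f(\zeta e)+f(-3\zeta e)$. Since $f\ge-1$ on the unit ball,

$$-28\le27f(\zeta e)+f(-3\zeta e)\le24\zeta\,g^Te+18\zeta^2a_2+\tfrac92\zeta^4\le-18\lambda\zeta^2+\tfrac92\zeta^4 .$$

But $\lambda\zeta^2\ge\sigma\zeta^3\ge2$, so the right-hand side is below $-35$. This is a contradiction. □

### 3.2 What a small predicted decrease implies

The usual analysis bounds $\|g(x_k+s_k)\|$ by a multiple of $\|s_k\|^2$, which requires a Lipschitz Hessian. We bound the gradient at a nearby proximal point instead, as is done for weakly convex functions in [7]. From now on, $\bar\kappa=\gamma_2\kappa_\sigma$.

**Lemma 3.3.** There is $c_0>0$, depending only on $\bar\kappa$, with the following property. Let $D$ be a tilted depth at $x_k$ and put $L=L(D)$. If $\sigma_k\le\bar\kappa L$ and $\delta_k\le c_0D$, then there is a point $y$ such that

$$\|y-x_k\|\le C(\delta_k/L)^{1/3},\qquad\|g(y)\|\le CL^{1/3}\delta_k^{2/3},\qquad f(x_k)-C\delta_k\le f(y)\le f(x_k).\tag{3.6}$$

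**Proof.** We use scaled variables. Take $s$, $\delta$ and $r$ from Lemma 2.1 with weight $\bar\kappa$, and let $c_0\le1/8$. Then $\delta\le\delta_k\le c_0$, and (2.2) and (2.3) give

$$\|s\|\le\delta^{1/3},\qquad\|s\|_A^2\le2\delta+5\|s\|^2\le7\delta^{2/3},\qquad\|r\|\le\bar\kappa\delta^{2/3}.$$

By (3.4), $f(s)\le0$. By (3.2), $f(s)\ge-\delta-\frac13\bar\kappa\|s\|^3-7\delta\ge-10\delta$. Taylor's theorem gives

$$g(s)=r-\bar\kappa\|s\|s+\int_0^1(1-t)\nabla^3f(ts)[s,s]\,dt,$$

and so (3.3) implies that

$$\beta\stackrel{\rm def}=\|g(s)\|_{A^{-1}}\le(2\bar\kappa+25)\delta^{2/3}.$$

Let $\Phi(v)=f(v)+\frac52\|v-s\|^2$. Its Hessian at the origin is $A$. By (3.3), $\frac12A\preceq\nabla^2\Phi(v)\preceq\frac32A$ on the ellipsoid $\|v\|_A\le1/14$. If $c_0$ is small enough, this ellipsoid contains $\mathcal B=\{v:\|v-s\|_A\le5\beta\}$, and then

$$\Phi(v)\ge\Phi(s)-\beta\|v-s\|_A+\tfrac14\|v-s\|_A^2\ge\Phi(s)-\beta^2\quad\text{on }\mathcal B.$$

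If $\beta=0$, take $y=s$. Otherwise $\Phi>\Phi(s)$ on the boundary of $\mathcal B$, so $\Phi$ attains its minimum over $\mathcal B$ at an interior point $y$. Strong convexity gives $\|y-s\|_A\le2\beta$. Since $g(y)=5(s-y)$, we obtain

$$\|y\|\le\|s\|+2\beta,\qquad\|g(y)\|\le10\beta,\qquad f(s)-11\beta^2\le f(y)\le f(s).$$

Undoing the scaling gives (3.6). □

The point $y$ can be computed cheaply when $M$ and $D$ are known. Newton's method for $\Phi$, started at $v_0=s$, satisfies $\|v_{i+1}-y\|_A\le7\|v_i-y\|_A^2$ by (3.3). As $14\beta\le1/2$, its iterates stay in $\mathcal B$, and $\|g(v_i)-g(y)\|\le\|A\|^{1/2}2^{-2^i}$ in scaled variables.

## 4 Worst-case iteration bounds

The cost of a poor initial weight is measured by

$$N_0=1+|\log(\sigma_0/L_0)|,\qquad\text{where }L_0=L(\Delta_0).$$

We begin with two counting facts. The second adapts [4, Theorem 6.1].

**Lemma 4.1.**

(i) Let $D\ge\Delta_k$. If $\sigma_k>\bar\kappa L(D)$, then $\sigma_{k+1}\le\gamma_4\sigma_k$. Otherwise $\sigma_{k+1}\le\bar\kappa L(D)$.

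(ii) If $S$ of the first $k$ iterations are successful, then $k\le C(S+N_0)$.

**Proof.** By Theorem 3.2, the weight is reduced when $\sigma_k\ge\kappa_\sigma L(D)$. It never grows by more than the factor $\gamma_2$, and (i) follows. Taking $D=\Delta_0$, we deduce that

$$\sigma_0\gamma_3^S\gamma_1^{k-S}\le\sigma_k\le\max(\sigma_0,\bar\kappa L_0).$$

Taking logarithms gives (ii). □

### 4.1 General objectives

**Theorem 4.2.** Let AF.1, AF.2 and either AS.1 or AS.2 hold, and let $0<\epsilon\le M^{1/4}\Delta_0^{3/4}$. Then there are an index

$$k\le C\big(N_0+M^{3/8}\Delta_0^{9/8}\epsilon^{-3/2}\big)$$

and a point $y$ with $\|y-x_k\|\le(\epsilon/L_0)^{1/2}$, $f(y)\le f(x_k)$ and $\|g(y)\|\le\epsilon$.

**Proof.** Take $D=\Delta_0$, and note that $\epsilon^{3/2}L_0^{-1/2}\le\Delta_0$. For a small enough $c$, Lemma 3.3 provides $y$ at any iteration with $\sigma_k\le\bar\kappa L_0$ and $\delta_k\le c\epsilon^{3/2}L_0^{-1/2}$. If the algorithm stops, $y=x_k$ will do.

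By Lemma 4.1(i), at most $CN_0$ iterations have $\sigma_k>\bar\kappa L_0$. The sum of $\delta_k$ over successful iterations is at most $\Delta_0/\eta_1$, so at most $C\Delta_0L_0^{1/2}\epsilon^{-3/2}$ of them violate the condition on $\delta_k$. Lemma 4.1(ii) completes the proof. □

The theorem concerns the nearby point $y$. It does not assert that $\|g_k\|\le\epsilon$.

### 4.2 Gradient-dominated and star-convex objectives

When the gap tends to zero, so does the threshold (1.2). To exploit this, fix $\epsilon\in(0,\Delta_0)$ and put

$$J=\lceil\log_2(\Delta_0/\epsilon)\rceil,\qquad D_j=2^{-j}\Delta_0 .$$

*Phase* $j$ consists of the iterations with $D_j/2<\Delta_k\le D_j$. All iterations with $\Delta_k>\epsilon$ belong to phases $j<J$, and $D_j>\epsilon$ for these $j$. By AF.2,

$$\sum_{k\text{ successful, in phase }j}\delta_k\le D_j/\eta_1 .\tag{4.1}$$

We write $\log_+t=\max(0,\log t)$.

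**Theorem 4.3.** Let AF.1, AF.2 and either AS.1 or AS.2 hold. Suppose that, for some $\mu>0$ and $\theta\in[3/4,1]$,

$$\|g(y)\|\ge\mu\,(f(y)-f_{\rm low})^\theta\quad\text{whenever }f(y)\le f(x_0).\tag{4.2}$$

Put $Q=M\mu^{-4}\epsilon^{3-4\theta}$. Then $\Delta_k\le\epsilon$ after at most

$$C\Big(N_0+J+\min\Big(J,\frac1{4\theta-3}\Big)Q^{3/8}\Big)$$

iterations, where the minimum is $J$ if $\theta=3/4$.

**Proof.** By (4.2), the algorithm can stop only with $\Delta_k=0$. Put $Q_j=M\mu^{-4}D_j^{3-4\theta}$.

Consider first a successful iteration of phase $j$ with $\sigma_k\le\bar\kappa L(D_j)$. If $\delta_k\le cD_j$ for a small enough $c$, then Lemma 3.3 gives a point $y$ with $f(y)\le f(x_0)$ and $f(y)-f_{\rm low}\ge D_j/4$. By (4.2) and (3.6),

$$\mu(D_j/4)^\theta\le CL(D_j)^{1/3}\delta_k^{2/3},$$

that is, $\delta_k\ge cD_jQ_j^{-3/8}$. In either case $\delta_k\ge cD_j\min(1,Q_j^{-3/8})$. By (4.1), phase $j$ contains at most $C(1+Q_j^{3/8})$ such iterations.

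The remaining successful iterations of phase $j$ have $\psi_k>0$, where $\psi_k=\log_+(\sigma_k/(\bar\kappa L(D_j)))$. Lemma 4.1(i) shows that, within a phase, each of them either reduces $\psi$ by at least $\log(1/\gamma_4)$ or sets it to zero, where it stays. Passing from phase $j$ to phase $j'$ adds at most $\frac14(j'-j)\log2$ to $\psi$. Hence there are at most $C(N_0+J)$ of these iterations in the first $J$ phases.

The numbers $Q_j^{3/8}$, $j<J$, form a geometric progression of ratio $2^{3(4\theta-3)/8}$ and are bounded by $Q^{3/8}$. Summing them and applying Lemma 4.1(ii) gives the result. □

We call $f$ *star-convex* about a global minimizer $x_*$ if $g(y)^T(y-x_*)\ge f(y)-f(x_*)$ for all $y$. We then take $f_{\rm low}=f(x_*)$ and put

$$d_0=\sup\{\|y-x_*\|:f(y)\le f(x_0)\}.$$

**Corollary 4.4.** Let AF.1 and either AS.1 or AS.2 hold, and let $f$ be star-convex with $d_0<\infty$. Then $\Delta_k\le\epsilon$ after at most $C\big(N_0+J+(Md_0^4/\epsilon)^{3/8}\big)$ iterations.

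**Proof.** Condition (4.2) holds with $\theta=1$ and $\mu=1/d_0$. □

Apart from a safeguard at machine precision, the code of [4, §8] sets $\sigma_{k+1}=\min(\sigma_k,\|g_k\|)$ on very successful iterations. Suppose that $\|H\|\le\kappa_H$ on the initial level set, so that $\|g_k\|^2\le2\kappa_H\Delta_k$, and enlarge $M$ so that $M^3\ge\kappa_H^2\Delta_0$. Then $\|g_k\|\le\sqrt2L(\Delta_k)$, and Lemma 4.1(i) holds for this rule with $\gamma_4=1/2$. The three bounds above therefore apply to its number of *successful* iterations.

### 4.3 Convex objectives

For convex $f$, an iteration that fails to reduce the weight is paid for by a large predicted decrease.

**Lemma 4.5.** Let $f$ be convex. If iteration $k$ is not very successful, or if iteration $k-1$ is unsuccessful, then $\delta_k\ge c\,\sigma_k^4/M^3$.

**Proof.** Let $i=k$ in the first case and $i=k-1$ in the second. Then $x_i=x_k$ and $\sigma_k\le\gamma_2\sigma_i$. Define $D$ by $\kappa_\sigma L(D)=\sigma_i$, so that $\sigma_k\le\bar\kappa L(D)$ and $D\ge c\sigma_k^4/M^3$.

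Suppose that $\delta_k\le\xi D$ for some $\xi\le c_0$. Since $D$ is a tilted depth, Lemma 3.3 applies. For $\|v\|\le R(D)$, convexity and (3.6) give

$$f(x_k+v)\ge f(y)-\|g(y)\|\,\|x_k+v-y\|\ge f(x_k)-C\xi^{2/3}D.$$

If $C\xi^{2/3}\le1$, then $D$ is a depth at $x_i$, and Theorem 3.2 makes iteration $i$ very successful. It is not, so $\delta_k\ge cD$. □

**Theorem 4.6.** Let AF.1 and either AS.1 or AS.2 hold, and let $f$ be convex with a minimizer $x_*$ and $d_0<\infty$. Then $\Delta_k\le\epsilon$ after at most $C\big(N_0+J+(Md_0^4/\epsilon)^{1/3}\big)$ iterations.

**Proof.** Put $E_j=D_j(1+Md_0^4/D_j)^{-1/3}$. Then $E_j\le D_j$ and $M^{1/4}E_j^{3/4}\le D_j/d_0$. Call a successful iteration of phase $j$ *idle* if $\delta_k<\xi E_j$, where $\xi$ is a small constant. By (4.1), at most $CD_j/E_j$ successful iterations of phase $j$ are not idle.

An idle iteration has $\sigma_k>L(E_j)$. For otherwise Lemma 3.3, with $D=E_j$, would give a point $y$ of the initial level set with

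$$f(y)-f_{\rm low}\ge D_j/4,\qquad\|g(y)\|\le C\xi^{2/3}D_j/d_0 .$$

For small $\xi$, this contradicts $\|g(y)\|\ge(f(y)-f_{\rm low})/d_0$. Thus $\sigma_k^4/M^3>E_j$. Again for small $\xi$, Lemma 4.5 now shows that the iteration is very successful.

In phase $j$, let $\psi_k=\log_+(\sigma_k/(\gamma_4L(E_j)))$. Each idle iteration reduces $\psi$ by at least $\log(1/\gamma_4)$. Initially $\psi_0\le C(N_0+D_0/E_0)$, and $\psi$ can grow in only two ways.

- Changes of phase add at most $CJ$ in total, since $E_j/E_{j+1}\le2^{4/3}$.
- A maximal run of unsuccessful iterations in phase $j$ is finite by Theorem 3.2, and is followed by a successful iteration $k$ of the same phase. By Lemma 4.5, the run adds at most $\psi_k\le C\sigma_k^4/(M^3E_j)\le C\delta_k/E_j$. By (4.1), all the runs of phase $j$ add at most $CD_j/E_j$.

The number of successful iterations in the first $J$ phases is therefore at most

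$$C\Big(N_0+\sum_{j<J}D_j/E_j\Big)\le C\big(N_0+J+(Md_0^4/\epsilon)^{1/3}\big),$$

and Lemma 4.1(ii) gives the result. □

## 5 Sharpness of the nonconvex bounds

Fix an even convex function $\Psi\in C^\infty(\mathbb R)$ with $\Psi(0)=0$, $\Psi''(0)>0$ and $\Psi(t)=|t|-c_\Psi$ for $|t|\ge1$, where $0<c_\Psi<1$.

We note first that the weight must be allowed to vanish. On the affine part of $f=\epsilon\Psi$, the steps have length $(\epsilon/\sigma_k)^{1/2}$. Starting from $x_0=3$, a bound $\sigma_k\ge\sigma_{\min}$ therefore forces of order $\epsilon^{-1/2}$ iterations, even on this smooth convex function. Algorithm 2.1 escapes by reducing its weight. To slow it down, we must keep $\rho_k$ at or below $\eta_2$.

### 5.1 A spiral orbit

Write points of $\mathbb R^3$ as $x=(t,z)\in\mathbb R\times\mathbb C$, and let $\omega=e^{2\pi i/3}$. Define $\alpha\in(0,\pi/2)$ by $\frac32\cos^2\alpha=\frac12(\eta_1+\eta_2)$. Given $\sigma,u>0$, put

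$$\lambda=\sigma u,\qquad\tau=u\cos\alpha,\qquad a=\frac{u\sin\alpha}{\sqrt3},\qquad b=\frac{i\sqrt3\,\lambda}a+\frac{9\omega-1}7\,a,$$

and define the polynomials

$$q(z)=\tfrac13{\rm Re}(\bar bz^3)+\tfrac32\lambda|z|^2,\qquad p(t,z)=\lambda\tau t+q(z)+\tfrac14|z|^4 .$$

**Lemma 5.1.** If $u/\sigma$ is smaller than a suitable constant, then $|b|\le6\sigma$. Moreover, Algorithm 2.1 with AS.1, applied to $p$ from $(t_0,a)$ with $\sigma_0=\sigma$, generates

$$x_k=(t_0-k\tau,\ \omega^ka),\qquad\sigma_k=\sigma\qquad\text{for all }k\ge0.$$

**Proof.** Since $\sin^2\alpha>1/3$, we have $|b|\le3\sqrt3\,\sigma+O(u)$, which gives the first claim. At $(t_0,a)$, the $z$-part of the gradient is $G=ba^2+3\lambda a+a^3$. The Hessian vanishes in the direction of $t$, and acts on $\mathbb C$ by

$$w\mapsto(3\lambda+2a^2)w+(2ba+a^2)\bar w .$$

Consider $s=(-\tau,(\omega-1)a)$. Then $\|s\|^2=\tau^2+3a^2=u^2$, so $\lambda=\sigma\|s\|$. The $t$-component of $g+(H+\lambda I)s$ is zero, and its $z$-component is

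$$a\big[ba(2\bar\omega-1)+\lambda(4\omega-1)+a^2(\omega-3)\big].$$

This vanishes too, because $i\sqrt3(1-2\bar\omega)=4\omega-1$ and $(9\omega-1)(1-2\bar\omega)=7(\omega-3)$. The eigenvalues of $H+\lambda I$ are $\lambda$ and

$$4\lambda+2a^2\pm|2ba+a^2|=\lambda\big(4\pm2\sqrt3+O(u/\sigma)\big)>0 .$$

Hence $s$ is the unique global minimizer of the model, and the trial point is $(t_0-\tau,\omega a)$.

The rotation $z\mapsto\omega z$ leaves $p$ unchanged, so the achieved decrease is $\lambda\tau^2$. As $G=\lambda a(3+i\sqrt3)+O(a^3)$, we have

$$-g^Ts=\lambda\tau^2+3\lambda a^2+O(a^4)=\lambda u^2+O(u^4).$$

By (2.2), the predicted decrease is $\frac23\lambda u^2+O(u^4)$. Therefore

$$\rho_0=\tfrac32\cos^2\alpha+O(u/\sigma)\in(\eta_1,\eta_2).$$

The step is accepted and the weight is kept. The map $(t,z)\mapsto(t-\tau,\omega z)$ is an isometry that changes $p$ by a constant, so every later iteration repeats the first. □

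### 5.2 Slow examples

We now embed the spiral in a star-convex function.

**Theorem 5.2.** There is a constant $C_0$ such that, for all $\sigma>0$ and $\Lambda\ge C_0\sigma$, there are $f\in C^\infty(\mathbb R^3)$ and $x_0$ with the following properties.

(a) The function $f$ is star-convex about its minimizer $0$, with $f(0)=0$ and $c\sigma^4\le f(x_0)\le C\sigma^4$. Moreover, $\|x\|\le C(\Lambda/\sigma)f(x)^{1/4}$ whenever $f(x)\le f(x_0)$.

(b) AF.1 holds with $M=7$. For each $j\ge5$, $\|\nabla^jf\|\le C_j\sigma\Lambda^{3-j}$, where $C_j$ is independent of $\sigma$ and $\Lambda$.

(c) Run Algorithm 2.1 with AS.1 and $\sigma_0=\sigma$. If $k\le c(\Lambda/\sigma)^{3/2}$ and $\|y-x_k\|\le\Lambda$, then $f(y)\ge c\sigma^4$ and $\|g(y)\|\ge c\sigma^4/\Lambda$.

**Proof.** Fix $\chi\in C^\infty(\mathbb R^3)$ with compact support in $\{t>1\}$, and equal to one near $\{2\le t\le3,\ |z|\le1\}$. For a constant $K$ to be chosen, define $u$ by $\lambda\tau=\sigma u^2\cos\alpha=K\sigma^4/\Lambda$. Let $f=F+P$, where

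$$F(x)=K\sigma^4\Psi(t/\Lambda)+\tfrac14|z|^4,\qquad P(x)=\chi(x/\Lambda)\,q(z),$$

and let $x_0=(3\Lambda,a)$.

Provided that $u\le\sigma$ and $|b|\le6\sigma$, Young's inequality gives

$$|P|+|x^T\nabla P|\le C(\sigma|z|^3+\sigma^2|z|^2)\le\tfrac18|z|^4+C'\sigma^4,$$

with $C'$ independent of $K$. Choose $K=2C'/\min(c_\Psi,\Psi(1))$. Since $u/\sigma$ is then a constant multiple of $(\sigma/\Lambda)^{1/2}$, a large $C_0$ ensures both this proviso and the hypothesis of Lemma 5.1.

On the support of $P$ we have $t>\Lambda$, and therefore

$$F\ge K\sigma^4\Psi(1)+\tfrac14|z|^4,\qquad x^T\nabla F-F=K\sigma^4c_\Psi+\tfrac34|z|^4 .$$

Elsewhere $f$ equals the convex function $F$. It follows that $\frac12F\le f\le\frac32F$ and $x^Tg(x)\ge f(x)$ everywhere. If $f(x)\le f(x_0)$, then $|t|\le C\Lambda$, so $\Psi(t/\Lambda)\ge c(t/\Lambda)^4$. This proves (a).

The fourth derivative of $\frac14|z|^4$ has norm 6. On the support of $P$ we have $|z|\le C\Lambda$. By Leibniz's rule, the $j$th derivatives of the other two terms of $f$ are $O(\sigma\Lambda^{3-j})$ for $j\ge4$. This proves (b), for large $C_0$.

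Near $\{2\Lambda\le t\le3\Lambda,\ |z|\le\Lambda\}$, the function $f$ differs from $p$ by a constant. Lemma 5.1 thus describes the iterates for $k\le\Lambda/\tau$, and $\Lambda/\tau\ge c(\Lambda/\sigma)^{3/2}$. A point $y$ within $\Lambda$ of such an iterate has first coordinate at least $\Lambda$, and $\|y\|\le5\Lambda$. Hence $f(y)\ge\frac12K\Psi(1)\sigma^4$ and $\|g(y)\|\ge f(y)/\|y\|$, which gives (c). □

In this example $N_0\le C$. For $\epsilon$ a small multiple of $\sigma^4/\Lambda$, the bound of Theorem 4.2 is of order $(\Lambda/\sigma)^{3/2}$, and (c) shows that it is attained.

By (a), we also have $d_0\le C\Lambda$, and (4.2) holds with $\mu=c\sigma^{4-4\theta}/\Lambda$. For $\epsilon$ a small multiple of $\sigma^4$, the bounds of Theorem 4.3 and Corollary 4.4 are again of order $(\Lambda/\sigma)^{3/2}$, and are attained. A convex function with the same data would need only $O((\Lambda/\sigma)^{4/3})$ iterations, by Theorem 4.6.

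Taking $\Lambda=1$ and $\sigma\to0$ keeps $d_0$, and each derivative of order four or more, uniformly bounded. Further smoothness therefore cannot improve the exponent in Corollary 4.4 uniformly over $\sigma_0$. In this family, however, $\sigma_0$ is of order $\epsilon^{1/4}$. Our last result fixes $\sigma_0$ as well as the constants of the function class, at the price of one more variable and of the bounds on derivatives beyond the fourth.

**Corollary 5.3.** Fix $\theta\in(3/4,1]$ and all parameters of Algorithm 2.1, including $\sigma_0$, with $\gamma_3=\gamma_4$. There are constants $M,\mu,c,C>0$ such that, for every small $\epsilon$, there are a star-convex function on $\mathbb R^4$ and a starting point with the following properties:

- AF.1 and (4.2) hold, $c\le\Delta_0\le C$ and $d_0\le C$;
- the algorithm with AS.1 needs at least $c\,\epsilon^{-(12\theta-9)/8}$ iterations to reach $\Delta_k\le\epsilon$.

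**Proof.** In this proof, constants may also depend on $\sigma_0$ and $\theta$. Put $\sigma_l=\gamma_4^l\sigma_0$. For large $m$, apply Theorem 5.2 with $\sigma=\sigma_m$ and $\Lambda=\sigma^{4-4\theta}$, and rename its starting point $x_m$. As $m\to\infty$, we have $\Lambda/\sigma\to\infty$ and $u/\sigma\to0$. We shall prepend $m$ very successful iterations that lead to $x_m$.

Within distance $u$ of $x_m$ we have $\|g\|\le C\sigma u^2$ and $\|H\|\le C\sigma u$. For $l<m$, the matrix $H+\sigma_l^2I$ is therefore positive definite there, and $(H+\sigma_l^2I)^{-1}g$ has norm at most $C\sigma u^2/\sigma_l^2$. These bounds sum to at most $Cu^2/\sigma<u$. Brouwer's theorem, applied for $l=m-1,\dots,0$, gives points $x_l$ in this ball with

$$x_{l+1}=x_l-(H(x_l)+\sigma_l^2I)^{-1}g(x_l).$$

For $l<m$, put $\tau_l=(\sigma_l^2-\|x_{l+1}-x_l\|^2)^{1/2}$ and $\pi_l=\sigma_l^2\tau_l$. Then $\tau_l/\sigma_l\to1$ uniformly as $m\to\infty$. Let $\pi_m=w_m=0$ and $w_l=w_{l+1}+\tau_l$. Let $\varphi(\xi)=10\xi^3-15\xi^4+6\xi^5$ on $[0,1]$, and $\varphi=1$ beyond. Define an even function $W$ by $W(0)=0$, by $W'=\pi_0$ beyond $w_0$, and by

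$$W'(w)=\pi_{l+1}+(\pi_l-\pi_{l+1})\,\varphi\big(4(w-w_{l+1})/\tau_l\big)\quad\text{on }[w_{l+1},w_l].$$

Then $W$ is convex, its third derivative is $C$-Lipschitz, and $W(w)\ge cw^4$ on $[0,w_0]$. The objective

$$\hat f(x,w)=f(x)+\max(|t|-5\Lambda,0)^4+W(w)$$

is star-convex about the origin and satisfies AF.1 with $M\le C$. Its value at the starting point $(x_0,w_0)$ lies between two positive constants.

At $(x_l,w_l)$ with $l<m$, we have $W'=\pi_l$ and $W''=0$. The step $(x_{l+1}-x_l,-\tau_l)$ has length $\sigma_l$, and so is the unique model minimizer for the weight $\sigma_l$. Its predicted decrease is $(\frac23+o(1))\sigma_l^4$, while its achieved decrease is at least $(\frac34-o(1))\sigma_l^4$. The first $m$ iterations are thus very successful, and end at $(x_m,0)$ with weight $\sigma$.

From then on $w$ stays at zero. By Theorem 5.2(c), the gap remains at least $c\sigma^4$ for a further $c\sigma^{-3(4\theta-3)/2}$ iterations. Choosing $m$ as large as possible subject to $c\sigma_m^4>\epsilon$ gives the stated count.

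It remains to check that $\|(x,w)\|\le C\hat f^{1-\theta}$ on the initial level set. This bounds $d_0$ and, by star-convexity, implies (4.2). On that set $|z|+|w|\le C\hat f^{1/4}\le C\hat f^{1-\theta}$. If $\hat f\le f(x_m)$, then Theorem 5.2(a) gives $|t|\le C\sigma^{3-4\theta}\hat f^{1/4}\le C\hat f^{1-\theta}$. Otherwise $\hat f\ge c\sigma^4$, and $|t|\le5\Lambda+\hat f^{1/4}\le C\hat f^{1-\theta}$. □

## 6 Conclusions

For objectives that are bounded below and have a Lipschitz third derivative, the acceptance test of ACO tolerates weights of the order of the fourth root of the optimality gap. Letting the weight fall this far lowers the classical complexity exponents by exactly $1/8$ for star-convex functions with bounded level sets and for Łojasiewicz exponents above $3/4$. For convex functions with bounded level sets, it lowers the exponent by at least $1/6$. When the Hessians are bounded, the Lanczos stopping rules of [4] are accurate enough to retain these gains.

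We have not shown that the convex bound is sharp. Our slow examples depend on the target accuracy, and start from specially chosen points in three or four variables. Whether ACO is faster in two variables, or from almost every starting point, remains open.
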